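# How many looks does a shallow phase shadow need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow phase shadows measure an $n$-qubit state through one layer of commuting gates, in which each $CZ$ gate is present with probability $\gamma\ln n/n$. The existing protocol targets stabilizer fidelities and takes two "looks" at the state, with and without a global Hadamard rotation. We determine how many looks are needed, for constant $\gamma$ and large $n$. These two looks estimate all stabilizer fidelities with constant variance and vanishing bias if $\gamma>2$, and fail if $\gamma<2$. No two looks suffice for all pure-state fidelities: some target always requires $\exp(\Omega(n/\ln n))$ copies. Three looks do suffice. For $\gamma>2+\sqrt2$, they estimate every observable $O$ with variance at most $(9+o(1))\operatorname{tr}O^2$ and bias exponentially small relative to $\|O\|_2$. The post-processing is nonlinear in $O$ and need not be computationally efficient. The nonlinearity is unavoidable: a linear shadow with small bias and constant variance on pure-state fidelities needs $\exp(\Omega(n/\ln n))$ looks, and this is tight for $\gamma>3/2$.

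## I. Introduction

Classical shadows allow the quantities of interest to be chosen after a quantum state has been measured. With global Clifford measurements, every observable $O$ has an unbiased estimator of variance at most $3\operatorname{tr}O^2$ [1]. Much effort has gone into retaining this performance with simpler circuits. Logarithmic-depth approximate designs do so up to errors governed by the trace norm of $O$ [2]. Two staggered layers of logarithmic-size random Clifford blocks give unbiased estimators with variance $O(\operatorname{tr}O^2)$ [3].

A second line of work uses only commuting entangling gates. Dense random phase circuits, supplemented by computational-basis measurements, match the Clifford scaling [4,5]. So do phase 3-designs taken in two mutually unbiased bases [6]. Zhang et al. [7] thinned the phase circuit to $O(n\log n)$ gates and implemented it in constant depth with feedforward. Their *second-look* principle measures both $\rho$ and $H^{\otimes n}\rho H^{\otimes n}$, and later selects the data set better suited to a given stabilizer target. They bound the bias of this procedure and prove that its variance is subexponential. In related work [8], an independent random Clifford gate on every qubit turns the sparse ensemble into an approximate 3-design, which amounts to taking exponentially many looks.

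Two looks thus come with a guarantee for a special class of observables, and exponentially many give a design. This leads us to ask: *how many looks does a sparse phase circuit need in order to estimate every observable?*

We show that the answer is three, once the sparsity parameter exceeds an explicit constant. Each look is blind to certain states, in the sense that it destroys their coherence with almost everything else. Given two looks, one can superpose a state to which the first is blind with a state to which the second is blind. Neither look then sees the relative phase. On the other hand, an uncertainty principle splits any vector into pieces that each defeat at most one of the three Pauli looks. A matrix element connects only two pieces, so one look is always left to measure it.

## II. Overview of main results

A *look* is a fixed unitary applied before the random sparse circuit. An estimator is a *linear shadow* if it has the form $\operatorname{tr}(O\hat\rho)$, with a snapshot $\hat\rho$ that does not depend on $O$.

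**Theorem 1** (Number of looks, informal). *Fix $\gamma>2+\sqrt2$, and consider looks that are products of single-qubit Clifford gates. As $n\to\infty$, the least number of looks giving vanishing bias and bounded variance on all input states is*

- *two, for all stabilizer fidelities;*
- *three, for all pure-state fidelities, and also for all observables with $\|O\|_2\le1$;*
- *$\exp(\Theta(n/\ln n))$, for either class of fidelities, if the estimator must be a linear shadow.*

This follows from Theorems 2–5 below. The table compares our guarantees with the earlier ones for the same sparse circuit. In its third row, $\epsilon$ is inverse polynomial in $n$ for sufficiently large $\gamma$.

| | Looks | Observables | Bias | Variance |
|---|---|---|---|---|
| Ref. [7], $\gamma>3$ | 2 | stabilizer projectors | $O(n^{2-0.4\gamma})$ | $e^{o(n)}$ |
| Theorem 2, $\gamma>2$ | 2 | stabilizer projectors | $n^{1-\gamma/2+o(1)}$ | $6+o(1)$ |
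| Ref. [8] | all local Cliffords | $O\succeq0$ | $2\epsilon\operatorname{tr}O$ | $3\operatorname{tr}O^2+10\epsilon(\operatorname{tr}O)^2$ |
| Theorem 4, $\gamma>2+\sqrt2$ | 3 | all | $e^{-\Omega(n)}\sqrt{\operatorname{tr}O^2}$ | $(9+o(1))\operatorname{tr}O^2$ |

The third look has a large effect on the gate count. Within this circuit family, two looks need $\Omega(n^2)$ entangling gates to estimate every pure-state fidelity from $O(1)$ copies, while three looks need $O(n\log n)$.

The results also separate two kinds of post-processing. Observable-dependent estimators are known to improve exponentially on the canonical shadow in some examples [9,10]. For the three-look measurement, they improve on *every* linear shadow by a factor $\exp(\Omega(n/\ln n))$ in the worst case.

Section III introduces the ensemble and two lemmas about it. Section IV treats two and three looks, and Section V treats linear shadows. All proofs are in the appendices.

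## III. Circuit ensemble and looks

### A. The sparse Clifford-IQP ensemble

Let $D=2^n$. Following Ref. [7], a circuit is
$$U=H^{\otimes n}\prod_i S_i^{A_{ii}}\prod_{i<j}CZ_{ij}^{A_{ij}},$$
with independent bits $A_{ii}\sim\mathrm{Bernoulli}(1/2)$ and $A_{ij}\sim\mathrm{Bernoulli}(p)$. Unless stated otherwise, $p=\gamma\ln n/n$ with $\gamma>0$ fixed.

In the look $W$, one applies $UW$ with a freshly sampled $U$ and measures in the computational basis, obtaining $b$. The *Pauli looks* are
$$W_Z=I,\qquad W_X=H^{\otimes n},\qquad W_Y=(HS^\dagger)^{\otimes n}.$$
They add only single-qubit gates, so the implementation of Ref. [7] applies. With high probability it has constant depth and uses at most $3\gamma n\ln n$ auxiliary qubits, given all-to-all connectivity and feedforward.

In the upper bounds, the look is chosen uniformly for each copy, and an estimator is a function of the record of one copy. The lower bounds also allow the *direct readout* used in Ref. [7], in which $U$ is omitted.

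Put $\Phi=U^\dagger|b\rangle\langle b|U$. For a given look and any operator $B$, define
$$F_B=D\operatorname{tr}(\Phi\,WBW^\dagger).$$
A unit vector in the subscript stands for its projector. Let $\mathbb E_0$ and $\Pr_0$ refer to a random $U$ and a *uniform* $b$. The expectation on input $\rho$ is then $\mathbb E_\rho[\,\cdot\,]=\mathbb E_0[F_\rho\,\cdot\,]$.

### B. Where one look works and where it fails

Let $K=D^3\,\mathbb E_0\Phi^{\otimes3}$ and $E=K-\sum_{\pi\in S_3}V_\pi$, where $V_\pi$ permutes the three copies. For a triple $\mathbf x=(x_1,x_2,x_3)$ of $n$-bit strings, let $d(\mathbf x)$ be the least of its three pairwise Hamming distances. Let $r(\mathbf x)=\sum_{\mathbf y}|E_{\mathbf{xy}}|$.

**Lemma 1** (Third moment on separated strings). *For large $n$, every triple satisfies $r(\mathbf x)\le R:=6+27e^{3/p}$. For fixed $\delta>1/(2\gamma)$, every triple with $d(\mathbf x)>\delta n$ satisfies $r(\mathbf x)\le n^{1-2\gamma\delta+o(1)}$.*

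One look therefore acts like a 3-design on strings that are far apart. On nearby strings it can fail badly.

**Lemma 2** (Blind bases). *Let $0<p\le1/10$, $m=\lfloor\min\{1/(10p),n/2\}\rfloor$ and $m\le k\le\lceil n/2\rceil$. Suppose that $W|a\rangle$ is a product of $X$ eigenstates on $k$ qubits and $Z$ eigenstates on the others. Then, for the look $W$ and for its direct readout,*
$$\Pr\nolimits_0[F_a>0]\le\exp\!\big[-\tfrac19m(1-p)^{k-m}\big].\tag{1}$$

For a fixed set of $k$ qubits, these states form an orthonormal basis, which we call a *blind basis* of the look. For constant $\gamma$, we have $m=\Theta(n/\ln n)$.

## IV. Shadow estimation with two and three looks

### A. Stabilizer targets and their superpositions

**Theorem 2** (Efficient estimators). *Fix $\gamma>2$. The following hold for all input states.*

*(i) With the looks $Z,X$, every stabilizer fidelity has an estimator with bias at most $n^{1-\gamma/2+o(1)}$ and variance at most $6+o(1)$. It is computable in time $\mathrm{poly}(n)$.*

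*(ii) Let $|\psi\rangle=\sum_{j=1}^{\chi}c_j|s_j\rangle$ be a unit vector, given as a combination of stabilizer states, and let $\xi=(\sum_j|c_j|)^2$. With the looks $X,Y,Z$, the fidelity with $\psi$ has an estimator with bias at most $\xi n^{1-\gamma/2+o(1)}$ and variance at most $(18+o(1))\xi^2$. It is computable in time $\mathrm{poly}(n,\chi)$.*

The estimator in (i) is that of Ref. [7] without its diagonal term, which is exponentially small in the selected look.

### B. Limitations

Say that a target *needs $T$ copies* if fewer copies cannot determine its fidelity with every input to within $1/3$, with probability $2/3$. The protocol may know the target, choose adaptively among the available looks and their direct readouts, and process the data arbitrarily.

**Theorem 3** (Lower bounds for all estimators).

*(i) Let $0<p\le1/10$, with $m$ as in Lemma 2. For any two unitary looks, some pure target needs $e^{m/18}/36$ copies. For product looks, this target can be a superposition of two product states. For a single Clifford look, it can be a stabilizer state.*

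*(ii) Fix $\gamma<2$. With the looks $Z,X$, some stabilizer target needs $\exp(n^{1-\gamma/2-o(1)})$ copies. With the looks $X,Y,Z$, the same holds for a superposition of two product stabilizer states with $\xi\le2+o(1)$.*

Part (ii) shows that the threshold $\gamma=2$ is sharp in both parts of Theorem 2. Part (i) shows that two looks with bounded sample complexity require $p=\Omega(1)$.

### C. The three-look protocol

**Theorem 4** (Three looks suffice). *For every fixed $\gamma>2+\sqrt2$ there is $c>0$ such that the following holds for large $n$. With the looks $X,Y,Z$, every Hermitian $O$ has an estimator $\hat o$ satisfying, for all $\rho$,*
$$|\mathbb E_\rho\hat o-\operatorname{tr}(\rho O)|\le e^{-cn}\|O\|_2,\qquad \mathbb E_\rho\hat o^2\le(9+o(1))\|O\|_2^2 .$$

By median of means, $O(\epsilon^{-2}\log 2M)$ copies estimate any $M$ observables with $\|O\|_2\le1$ to accuracy $\epsilon\ge2e^{-cn}$, with probability $2/3$. The circuit does not depend on $\epsilon$. For $\gamma=3.5$, it contains fewer than $1.75\,n\ln n$ $CZ$ gates on average.

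We outline the proof. Fix $\delta$ with
$$\frac1{2\gamma}<\delta<\frac12-\frac1{2\sqrt2},\tag{2}$$
which is possible exactly when $\gamma>2+\sqrt2$. For $t\in\{X,Y,Z\}$ and $u\in\{0,1\}^n$, define
$$\Pi^t_u=\sum_{x:\,|x\oplus u|\le\delta n}W_t^\dagger|x\rangle\langle x|W_t,\qquad \mu_t(G)=\max_u\|\Pi^t_uG\|_2 .$$
A small value of $\mu_t(G)$ means that no Hamming ball in the basis $t$ carries much of $G$.

**Lemma 3** (Three-way splitting). *Every Hermitian $O$ with $\|O\|_2=1$ is a sum $O_X+O_Y+O_Z$ of Hermitian operators with $\mu_t(O_t)\le e^{-\Omega(n)}$ and $\sum_t\|O_t\|_2^2\le1+e^{-\Omega(n)}$.*

**Lemma 4** (Spread observables need one look). *Let $G$ be Hermitian with $\|G\|_2\le2$ and $\mu_t(G)\le e^{-\Omega(n)}$. There is a Hermitian $B$ such that, in the look $t$ and for all $\rho$,*
$$|\mathbb E_\rho F_B-\operatorname{tr}(\rho G)|\le e^{-\Omega(n)},\qquad\mathbb E_\rho F_B^2\le3\|G\|_2^2+o(1).$$

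The resulting protocol has three steps.

1. Measure each copy in a random Pauli look and store $(t,U,b)$.
2. Once $O$ is known, normalize it, split it by Lemma 3, and obtain $B_t$ from $O_t$ by Lemma 4.
3. On a record from the look $t$, output $3\|O\|_2F_{B_t}$.

Lemma 3 rests on the uncertainty principle for Hamming balls of Polyanskiy and Samorodnitsky [11], which accounts for the upper limit in Eq. (2). The idea of using an uncertainty principle to spread out large coefficients also underlies Kashin representations [12].

## V. Linear shadows

Both the second-look rule and Lemma 3 depend nonlinearly on the observable. No choice of dual frame removes this dependence.

**Theorem 5** (Looks needed by a linear shadow).

*(i) Let $0<p\le1/10$, with $m$ as in Lemma 2. Consider $L$ unitary looks, used with arbitrary fixed probabilities, where a direct readout counts as a further look. Suppose a Hermitian snapshot $\hat\rho$ is such that $\langle\psi|\hat\rho|\psi\rangle$ has bias at most $1/4$ and second moment at most $\mathcal V$, for all pure inputs and all pure targets $\psi$. Then*
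$$L\,\mathcal V\ge e^{m/9}/36 .$$
*For Clifford looks, the hypothesis is needed only for stabilizer inputs and targets.*

*(ii) Fix $\gamma>3/2$. There is a list of $\exp(O(n/\ln n))$ product Clifford looks for which $\hat\rho=DW^\dagger\Phi W-I$ has bias $o(1)$ and second moment at most $3+o(1)$, for all inputs and all pure targets.*

The proof of (ii) also shows that twirling over all local Cliffords gives a state 3-design with relative error $n^{1-2\gamma/3+o(1)}$ for every $\gamma>3/2$. Reference [8] states the error $2n^{1-\gamma/4}+\mathrm{negl}(n)$ at second order for $\gamma>4$, and vanishing third-order error for sufficiently large $\gamma$.

## VI. Discussion

For a sparse phase circuit, the number of looks decides what can be estimated. Reference [7] suggests extending its protocol to observables with little magic. An extension in terms of robustness of magic follows from Theorem 2(i), by writing the observable as a linear combination of stabilizer projectors. With two looks, an extension in terms of stabilizer rank fails already at rank two. The third look restores it for decompositions with moderate $\xi$.

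Three limitations remain. First, we place the three-look threshold for arbitrary observables only in the interval $[2,2+\sqrt2]$. Second, the estimator of Theorem 4 manipulates $D\times D$ matrices, and we prove efficient post-processing only for the targets of Theorem 2. Third, the results are asymptotic, and the constants in the lower bounds are too weak to constrain experiments with tens of qubits.

---

# Supplementary material

## Appendix A: Notations and preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. All asymptotic estimates are uniform in states and observables. Put
$$\lambda=1-2p,\qquad h_0=n/(\ln n)^{1/4}.$$
When only one look is involved, we conjugate by it and assume $W=I$. Since $\mathbb E_\rho$ is linear in $\rho$, bounds on biases and second moments need to be checked only for pure inputs.

For circuits and for direct readouts,
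$$F_{I/D}=1,\qquad \mathbb E_0F_B=\operatorname{tr}B,\qquad |F_{|a\rangle\langle a'|}|^2=F_aF_{a'} .\tag{A1}$$
For circuits, we also have $\mathbb E_0F_{B_1}F_{B_2}F_{B_3}=\operatorname{tr}[K(B_1\otimes B_2\otimes B_3)]$.

We use two formulas from Ref. [7]. Write $\mathbf x\sim\mathbf y$ if $x_1+x_2+x_3=y_1+y_2+y_3$ in $\mathbb Z^n$. The third-moment formula is
$$K_{\mathbf{xy}}=\mathbf 1[\mathbf x\sim\mathbf y]\,\lambda^{N(\mathbf x,\mathbf y)},\tag{A2}$$
where $N$ counts the pairs of sites $i<l$ with $\sum_jx_{j,i}x_{j,l}\not\equiv\sum_jy_{j,i}y_{j,l}\pmod 2$.

For a Pauli string $P$ with $n_1$ factors $I$, $n_2$ factors $Z$ and $n_3\ge1$ factors $X$ or $Y$, the second-moment formula is
$$\mathbb E_\rho F_P=\sigma_P\operatorname{tr}(\rho P),\qquad \sigma_P=(1+\lambda^{n_3})^{n_1}(1-\lambda^{n_3})^{n_2}.\tag{A3}$$

## Appendix B: Properties of a single look

### 1. Proof of Lemma 1

References [7,8] organize $N$ by a $3\times3$ array of permutation sectors. We use an equivalent description as a distance between colourings.

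Call a site *active* if its three bits in $\mathbf x$ are not all equal, and colour it by the index $c_i\in\{1,2,3\}$ of its minority bit. The triples $\mathbf y\sim\mathbf x$ correspond bijectively to the colourings $c'$ of the same active sites.

The bits at an active site form the vector $\alpha_i(1,1,1)+\mathbf e_{c_i}\in\mathbb F_2^3$, where $\alpha_i$ is the majority bit. Two such vectors have inner product $\alpha_i\alpha_l+\alpha_i+\alpha_l+\mathbf 1[c_i=c_l]$. Inner products involving an inactive site do not depend on the colours. Hence $N$ counts the pairs of active sites that share a colour in exactly one of $c$ and $c'$.

Let $k_j$ be the number of sites of colour $j$ in $c$. Then $|x_j\oplus x_{j'}|=k_j+k_{j'}$ for $j\ne j'$.

Choose $\pi\in S_3$ minimizing the number of sites with $c'_i\ne\pi(c_i)$. Call these sites *defects*, and let $h=h(\mathbf x,\mathbf y)$ be their number. Outside the defects, $y_{\pi(j)}$ agrees with $x_j$ for each $j$. We claim that
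$$N\ge h\,(d(\mathbf x)-h),\qquad N\ge h^2/36.\tag{B1}$$

For the first bound, relabel $c'$ so that $\pi$ is the identity. A defect that changes from colour $j$ to $j'$ forms a counted pair with every non-defect of colour $j$ or $j'$. There are at least $k_j+k_{j'}-h\ge d(\mathbf x)-h$ of these, and different defects give different pairs.

For the second bound, form the $3\times3$ table counting sites by $(c_i,c_i')$. Then $N$ is the sum of the products of two distinct cells in a common row or column. Let $\nu$ be the largest number such that two such cells are both at least $\nu$, so that $N\ge\nu^2$. The cells exceeding $\nu$ lie in distinct rows and columns, and hence on the graph of one permutation. The six cells off that graph give $h\le6\nu$.

The second bound implies
$$K_{\mathbf{xy}}\le e^{-\gamma n\sqrt{\ln n}/18}\qquad\text{if }h>h_0.\tag{B2}$$
These entries contribute $e^{-\omega(n)}$ even when summed over all $64^n$ index pairs.

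Suppose now that $d(\mathbf x)>\delta n$. The triples with $h=0$ are the six distinct rearrangements of $\mathbf x$, and their entries cancel in $E$. For each $\pi$, at most $\binom nh2^h$ colourings have $h$ defects. Therefore
$$r(\mathbf x)\le6\big[(1+2\lambda^{\delta n-h_0})^n-1\big]+e^{-\omega(n)}\le n^{1-2\gamma\delta+o(1)},$$
where we used $\lambda^{\delta n-h_0}\le n^{-2\gamma\delta+o(1)}$ and $2\gamma\delta>1$.

For arbitrary $\mathbf x$, retain in $N$ only the pairs that share a colour in $c$. Suppose a class of size $k$ is recoloured so that its largest part has size $k-l$. Then at least $kl/2$ of its pairs are separated, and there are at most $3\binom kl2^l$ such recolourings. Each class thus contributes to $\sum_{\mathbf y}K_{\mathbf{xy}}$ a factor of at most
$$3(1+2\lambda^{k/2})^k\le3\exp(2ke^{-pk})\le3e^{1/p}.$$
Multiplying the three factors and adding $6$ gives $r(\mathbf x)\le R$. ∎

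Regard $r$ as a diagonal operator. Since $E$ is symmetric, the Cauchy–Schwarz inequality gives
$$|\langle\varphi|E|\varphi'\rangle|\le\langle\varphi|r|\varphi\rangle^{1/2}\langle\varphi'|r|\varphi'\rangle^{1/2}.\tag{B3}$$

### 2. Proof of Lemma 2

Let $\Lambda$ be the set of $k$ qubits in $X$ eigenstates. Suppose $i\in\Lambda$ has $A_{ii}=0$ and no neighbour in $\Lambda$. It is then still in an $X$ eigenstate after the diagonal layer, so $b_i$ is determined. If there are $\ell$ such sites, a uniform $b$ has $F_a>0$ with probability at most $2^{-\ell}$.

Fix $J\subseteq\Lambda$ of size $m$, and let $J'\subseteq J$ consist of the sites with no edge to $\Lambda\setminus J$. Its size $j$ has law $\mathrm{Bin}(m,(1-p)^{k-m})$. The set $J'$ is independent of the diagonal entries of $A$ and of the edges inside $J$.

To bound $\ell$ from below, count the sites of $J'$ with $A_{ii}=0$. Subtract one for each edge between $J'$ and $J\setminus J'$, and two for each edge inside $J'$. Since $pm\le1/10$,
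$$\mathbb E[2^{-\ell}\mid J']\le(3/4)^j(1+p)^{j(m-j)}(1+3p)^{j^2/2}\le(3/4)^je^{0.15j}\le e^{-j/8}.$$
Averaging over $j$ and using $1-e^{-1/8}>1/9$ proves Eq. (1).

For the direct readout, the probability is $2^{k-n}\le2^{-m}$, which is at most the right side of Eq. (1). ∎

## Appendix C: Proof of Theorem 2

Let $s$ be a stabilizer state. Measuring $W_t|s\rangle$ in the computational basis gives the uniform distribution on an affine subspace. Its codimension is the dimension of the subgroup of stabilizers lying in $\pm\{I,t\}^{\otimes n}$. Call the look $t$ *good* for $s$ if the subspace has dimension at least $n/2$. The subgroups for different $t$ intersect trivially, so at most one Pauli look is not good. For the looks $Z,X$, this is the rank argument of Ref. [7].

In this appendix, fix $\delta\in(1/(2\gamma),1/4)$. In a good look, some $\lceil n/2\rceil$ coordinates of the measured string are independent uniform bits. By Hoeffding's inequality, every Hamming ball of radius $\delta n$ has probability $e^{-\Omega(n)}$.

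Suppose the look is good for both $s$ and $s'$, and let $v$ be any unit vector. A triple sampled from $v\otimes s\otimes s'$ has $d(\mathbf x)\le\delta n$ with probability $e^{-\Omega(n)}$. Since $R=e^{o(n)}$, Lemma 1 gives
$$\langle v,s,s'|r|v,s,s'\rangle\le\varepsilon_n,\qquad\varepsilon_n=n^{1-2\gamma\delta+o(1)}.$$
The same bound holds on average if the third factor is a uniformly random basis vector.

Put $B=|s\rangle\langle s'|$ and $\rho=|v\rangle\langle v|$. Evaluate $K=\sum_\pi V_\pi+E$ on $\rho\otimes B\otimes I/D$ and on $\rho\otimes B\otimes B^\dagger$, bounding the contribution of $E$ by Eq. (B3). This gives
$$\mathbb E_\rho F_B=(1+2/D)\big(\operatorname{tr}B+\operatorname{tr}(\rho B)\big)+O(\varepsilon_n),\qquad \mathbb E_\rho|F_B|^2\le6+\varepsilon_n.\tag{C1}$$
If $s=s'$ and $f=\langle s|\rho|s\rangle$, the six permutations in the second moment contribute exactly $2+4f$. Hence
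$$\mathbb E_\rho(F_s-1)^2=1+2f+o(1).\tag{C2}$$

*Part (i).* Select a good look among $Z,X$. Output $2(F_s-1)$ on records from that look and $0$ otherwise. The bias is $O(\varepsilon_n)$, and the second moment is at most $6+o(1)$.

*Part (ii).* For each pair $(j,k)$, select a look $t(j,k)$ that is good for both $s_j$ and $s_k$. On a record from the look $t$, output
$$\hat o=3\operatorname{Re}\sum_{(j,k):\,t(j,k)=t}c_j\bar c_k\,F_{|s_j\rangle\langle s_k|}-1 .$$
The trace terms in Eq. (C1) sum to $\langle\psi|\psi\rangle=1$, so the bias is $O(\xi\varepsilon_n)$. Let $\xi_t=\sum_{t(j,k)=t}|c_jc_k|$, so that $\sum_t\xi_t=\xi$. By the triangle inequality in $L^2$,
$$\operatorname{Var}\hat o\le\mathbb E_\rho(\hat o+1)^2\le3\sum_t(6+\varepsilon_n)\xi_t^2\le(18+o(1))\xi^2 .$$

Neither estimator depends on $\delta$, so letting $\delta$ approach $1/4$ gives the stated bias. Good looks are found by Gaussian elimination. Inner products of stabilizer states, including their phases, can be computed in time $O(n^3)$ [13]. ∎

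## Appendix D: Proof of Theorem 3

We use a two-point argument that hides a relative phase. The GHZ state plays a similar role for block Clifford measurements in Ref. [14].

Consider at most six measurements, each a look or a direct readout, and two orthonormal bases $\mathcal B,\mathcal B'$ that may coincide. Assume that each measurement satisfies $\Pr_0[F_a>0]\le\epsilon$ for all $a$ in at least one of the two bases. We show that some superposition of a vector in $\mathcal B$ and a vector in $\mathcal B'$ needs $1/(36\sqrt\epsilon)$ copies. We may assume $6\sqrt\epsilon<1/2$, since otherwise this bound is below one.

Draw $a\in\mathcal B$ and $a'\in\mathcal B'$ independently and uniformly. For each measurement, put $\beta=\mathbb E_0\sqrt{F_aF_{a'}}$. Suppose that the assumption holds for $\mathcal B$; the other case is symmetric. The average of $F_{a'}$ over its basis is $1$, so
$$\mathbb E_{a,a'}\beta\le\big(\mathbb E_a\mathbb E_0F_a\big)^{1/2}\big(\mathbb E_{a,a'}\mathbb E_0[F_{a'}\mathbf 1_{F_a>0}]\big)^{1/2}\le\sqrt\epsilon .$$
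Summing over the measurements shows that some pair has $\beta\le6\sqrt\epsilon$ for all of them.

For this pair, choose the phase of $a'$ so that $\kappa=\langle a|a'\rangle$ is real, leaving it unchanged if $\kappa=0$. By Eq. (A1), $|\kappa|\le\beta$. The vectors $a\pm a'$ are nonzero and orthogonal. The corresponding pure states $\psi_\pm$ satisfy
$$\psi_+-\psi_-=|a\rangle\langle a'|+|a'\rangle\langle a|-\kappa(\psi_++\psi_-).$$
For every measurement, the total variation distance between their records is therefore
$$\tfrac12\,\mathbb E_0|F_{\psi_+}-F_{\psi_-}|\le\beta+|\kappa|\le12\sqrt\epsilon .$$

Coupling the two experiments copy by copy bounds the distance between $T$-copy transcripts by $12T\sqrt\epsilon$, even for adaptive protocols. The two inputs have fidelities $1$ and $0$ with $\psi_+$, so successful estimation requires distance at least $1/3$. Thus $T\ge1/(36\sqrt\epsilon)$.

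*Part (i).* Take blind bases of the two looks with $k=m$, so that $\epsilon=e^{-m/9}$. These are product bases if the looks are products. For a single Clifford look, take $\mathcal B'=\mathcal B$. Then $a\ne a'$ because $|\kappa|<1$. The target is a Clifford image of $(|u\rangle+|u'\rangle)/\sqrt2$ for two distinct strings, and hence a stabilizer state.

*Part (ii).* Let $\mathcal B$ consist of $X$ eigenstates on the first $\lceil n/2\rceil$ qubits and $Z$ eigenstates on the others. It is a blind basis of both the looks $Z$ and $X$, with $k=\lceil n/2\rceil$ and $k=\lfloor n/2\rfloor$ respectively. Since $m=n^{1-o(1)}$ and $(1-p)^{k-m}\ge n^{-\gamma/2-o(1)}$, Lemma 2 gives $\epsilon=\exp(-n^{1-\gamma/2-o(1)})$.

For two looks, take $\mathcal B'=\mathcal B$, which yields a stabilizer target as above. For three looks, let $\mathcal B'$ be a blind basis of $W_Y$ with $k=m$. The target then has $\xi=2/(1+\kappa)=2+o(1)$. ∎

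## Appendix E: Proof of Theorem 4

Throughout this appendix, $\delta$ satisfies Eq. (2).

### 1. Proof of Lemma 3

There is $\eta>0$, depending only on $\delta$, such that
$$\|\Pi^t_u\Pi^{t'}_{u'}\|\le e^{-\eta n}\qquad(t\ne t').\tag{E1}$$
This is a case of the uncertainty principle of Ref. [11], and we include a short proof.

Let $f_i=(-1)^{u_i}t_i$ and $g_i=(-1)^{u'_i}t'_i$, where $t_i$ is the Pauli operator $t$ on qubit $i$. The two projectors are the spectral projectors of $\sum_if_i$ and $\sum_ig_i$ onto $[(1-2\delta)n,\infty)$. Since $f_i$ and $g_i$ anticommute, $\|f_i+g_i\|=\sqrt2$. For small $\zeta>0$,
$$\|\Pi^t_u\Pi^{t'}_{u'}\|\le e^{-2\zeta(1-2\delta)n}\prod_i\|e^{\zeta f_i}e^{\zeta g_i}\|\le\exp\!\big(n[\sqrt2\,\zeta-2(1-2\delta)\zeta+O(\zeta^2)]\big).$$
Equation (2) gives $2(1-2\delta)>\sqrt2$, so a small constant $\zeta$ proves Eq. (E1).

Put $\theta=e^{-\eta n/3}$. For $t\in\{X,Z\}$, construct a projector $Q_t$ greedily, starting from $Q_t=0$. While some $u$ satisfies $\|\Pi^t_u(I-Q_t)O\|_2^2>\theta$, add $\Pi^t_u(I-Q_t)$ to $Q_t$. All these operators are diagonal in the basis $t$.

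Each step increases $\|Q_tO\|_2^2\le1$ by more than $\theta$. Hence $Q_t$ is a sum of at most $1/\theta$ projectors, each dominated by a ball projector. By Eq. (E1),
$$\|Q_XQ_Z\|\le\theta,\qquad\|\Pi^t_uQ_j\|\le\theta\quad(j\in\{X,Z\},\ t\ne j).$$

Define $Q_Y=I-Q_X-Q_Z$. All three operators $Q_j$ are Hermitian contractions, and $\|Q_jQ_k\|\le\theta$ for $j\ne k$. The stopping rule gives
$$\|\Pi^X_uQ_YO\|_2\le\|\Pi^X_u(I-Q_X)O\|_2+\|\Pi^X_uQ_Z\|\le2\sqrt\theta,$$
and likewise with $X$ and $Z$ exchanged. Altogether,
$$\mu_t(Q_jO)\le2\sqrt\theta\qquad\text{whenever }t\ne j.\tag{E2}$$

For $j,k\in\{X,Y,Z\}$, choose $t(j,k)=t(k,j)\notin\{j,k\}$. This step needs three looks. Set
$$O_t=\sum_{(j,k):\,t(j,k)=t}Q_jOQ_k .$$
These operators are Hermitian and sum to $O$. Equation (E2) gives $\mu_t(O_t)\le18\sqrt\theta$.

Two distinct blocks have Frobenius inner product $\operatorname{tr}(OQ_jQ_{j'}OQ_{k'}Q_k)$, whose modulus is at most $\theta$. Hence $\sum_t\|O_t\|_2^2=1+O(\theta)$. ∎

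### 2. Proof of Lemma 4: estimation bias

Assume $t=Z$ and write $\mu=\mu_Z$. Both $\mu$ and $\|\cdot\|_2$ are norms that are monotone in the moduli of the matrix entries. Both are invariant under the shifts $G_{xy}\mapsto G_{x\oplus z,y\oplus z}$.

Split $G=C+G'$, where $C$ contains the entries with $|x\oplus y|\le\delta n$. We first show that $C$ may be discarded. In
$$\operatorname{tr}C^4=\sum_{w,x,y,z} C_{wx}C_{xy}C_{yz}C_{zw},$$
only quadruples with all four consecutive distances at most $\delta n$ contribute. Bound each term by $\frac12(|C_{wx}C_{yz}|^2+|C_{xy}C_{zw}|^2)$ and use cyclic symmetry. This gives
$$\|C\|^4\le\sum_{w,x}|C_{wx}|^2\sum_{y:\,|x\oplus y|\le\delta n}\ \sum_z|C_{yz}|^2\le\|G\|_2^2\,\mu(G)^2\le e^{-\Omega(n)}.$$

On the remaining part we apply the exact inverse channel of Ref. [7]. Define
$$B=D^{-1}\sum_P\sigma_P^{-1}\operatorname{tr}(G'P)\,P,$$
where the sum runs over the Pauli strings with $n_3>\delta n$. These span the matrices supported on $|x\oplus y|>\delta n$. By Eq. (A3), $\mathbb E_\rho F_B=\operatorname{tr}(\rho G')$. The bias is therefore at most $\|C\|\le e^{-\Omega(n)}$.

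The inversion preserves the hypotheses on $G$. To see this, fix $\alpha\in\{0,1\}^n$ with $|\alpha|>\delta n$, and put $q=\lambda^{|\alpha|}\le q_0:=n^{-2\gamma\delta}$. On matrices supported on $x\oplus y=\alpha$, the map $P\mapsto\sigma_P^{-1}P$ equals
$$\prod_{i:\,\alpha_i=0}\frac{1-q\,\mathcal X_i}{1-q^2},\qquad\mathcal X_i(P)=X_iPX_i .$$
Indeed, the $i$th factor is $1/(1+q)$ if $P_i=I$ and $1/(1-q)$ if $P_i=Z$. Expanding the product gives
$$|B_{xy}|\le(1-q_0^2)^{-n}\sum_zq_0^{|z|}\,|G_{x\oplus z,y\oplus z}| .$$
The coefficients sum to $(1-q_0)^{-n}=1+o(1)$. Consequently,
$$\|B\|_2\le(1+o(1))\|G\|_2,\qquad\mu(B)\le e^{-\Omega(n)},\qquad B_{xy}=0\ \text{ if }|x\oplus y|\le\delta n.\tag{E3}$$

### 3. Proof of Lemma 4: estimation variance

Let $\rho=|v\rangle\langle v|$. By Eq. (A2),
$$\mathbb E_\rho F_B^2\le\sum_{\mathbf x\sim\mathbf y}K_{\mathbf{xy}}\,|v_{x_1}|\,|v_{y_1}|\,|B_{x_2y_2}|\,|B_{x_3y_3}| .\tag{E4}$$
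The terms with $h>h_0$ contribute $o(1)$, by Eq. (B2).

For each remaining term, take the permutation $\pi$ from Appendix B, and call $x_j$ and $y_{\pi(j)}$ *partners*. Partners agree outside a common set of $h\le h_0<\delta n$ defects. If $\pi$ fixes $2$ or $3$, the term vanishes by Eq. (E3). Three permutations remain.

For each of these, fix an ordering $\{k,l\}=\{2,3\}$ with $\pi(l)=k$. One exists because $\pi(2)$ and $\pi(3)$ cannot both equal $1$. The triple $\mathbf w=(x_1,x_k,y_k)$ contains one string from each pair of partners, and so does its complement $\mathbf w'=(y_1,x_l,y_l)$. With
$$g(\mathbf w)=|v_{w_1}|^2|B_{w_2w_3}|^2,$$
the term in Eq. (E4) is at most $\frac12K_{\mathbf{xy}}[g(\mathbf w)+g(\mathbf w')]$.

Fix $\pi$ and $\mathbf w$; the argument for $\mathbf w'$ is identical. The other three strings are determined by the defect set and their bits on it. This leaves at most $\binom nh8^h$ possibilities with $h$ defects.

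Outside the defects, $\mathbf x$ is a rearrangement of $\mathbf w$. Hence $d(\mathbf x)\ge d(\mathbf w)-h$, and Eq. (B1) gives $N\ge h(d(\mathbf w)-2h)$. If $d(\mathbf w)>\delta n$, the sum of $K_{\mathbf{xy}}$ over all these possibilities is at most
$$(1+8\lambda^{\delta n-2h_0})^n=1+o(1).$$
For any $\mathbf w$, it is at most $\sum_{h\le h_0}\binom nh8^h=e^{o(n)}$.

The total mass of $g$ is $\|B\|_2^2$. If $g(\mathbf w)\ne0$ and $d(\mathbf w)\le\delta n$, then by Eq. (E3) one of $w_2,w_3$ lies within distance $\delta n$ of $w_1$. Since $B$ is Hermitian, such triples have total mass at most $2\mu(B)^2$. Summing over the three permutations,
$$\mathbb E_\rho F_B^2\le3(1+o(1))\|B\|_2^2+e^{o(n)}\mu(B)^2+o(1)\le3\|G\|_2^2+o(1).\qquad∎$$

### 4. Conclusion

By scaling, assume $\|O\|_2=1$. Let $B_t$ be the operator that Lemma 4 assigns to $O_t$, and put $\hat o=3F_{B_t}$ on records from the look $t$. Its mean is $\sum_t\operatorname{tr}(\rho O_t)=\operatorname{tr}(\rho O)$, up to an error $e^{-\Omega(n)}$. Its second moment is at most
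$$3\sum_t\big(3\|O_t\|_2^2+o(1)\big)=9+o(1).\qquad∎$$

## Appendix F: Proof of Theorem 5

### 1. Lower bound

Let the look $t$ be used with probability $w_t$. Define the linear maps $\mathcal T_t(B)=w_t\mathbb E_0[F_B\hat\rho]$, evaluated in that look, and $\mathcal T=\sum_t\mathcal T_t$. Then $\mathcal T(\rho)=\mathbb E_\rho\hat\rho$. The normalized superoperator trace
$$\tau(\mathcal T)=D^{-2}\sum_{a,a'}\langle a|\,\mathcal T(|a\rangle\langle a'|)\,|a'\rangle$$
is linear in $\mathcal T$ and independent of the orthonormal basis.

Stabilizer states form a 2-design [15], meaning that $\mathbb E\,\psi^{\otimes2}=(I+\mathrm{SWAP})/(D(D+1))$. For independent uniform stabilizer states $\psi,\psi'$, the bias assumption gives
$$\frac{D^2\tau(\mathcal T)+\operatorname{tr}\mathcal T(I)}{D(D+1)}=\mathbb E\operatorname{tr}[\psi\mathcal T(\psi)]\ge\frac34,\qquad\frac{\operatorname{tr}\mathcal T(I)}{D^2}=\mathbb E\operatorname{tr}[\psi'\mathcal T(\psi)]\le\frac1D+\frac14 .$$
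Hence $\tau(\mathcal T)\ge\frac12-\frac1{4D}>\frac13$.

Now evaluate each $\tau(\mathcal T_t)$ in a blind basis of its own look, with $k=m$ and $\epsilon=e^{-m/9}$. For $a\ne a'$, put $|\psi_j\rangle=(|a\rangle+i^j|a'\rangle)/\sqrt2$. Then
$$\langle a|\hat\rho|a'\rangle=\tfrac12\sum_{j=0}^3i^{-j}\langle\psi_j|\hat\rho|\psi_j\rangle .$$
The second-moment assumption on input $a$ therefore gives $w_t\mathbb E_0[F_a|\langle a|\hat\rho|a'\rangle|^2]\le4\mathcal V$. This also holds for $a=a'$. By Eq. (A1) and the Cauchy–Schwarz inequality,
$$\big|\langle a|\mathcal T_t(|a\rangle\langle a'|)|a'\rangle\big|\le2\sqrt{\mathcal V}\,\big(w_t\mathbb E_0[F_{a'}\mathbf 1_{F_a>0}]\big)^{1/2}.$$

Average over $a$ and $a'$, using concavity of the square root and Lemma 2. This gives $|\tau(\mathcal T_t)|\le2\sqrt{\mathcal Vw_t\epsilon}$. Since $\sum_t\sqrt{w_t}\le\sqrt L$, we obtain $\frac13\le2\sqrt{\mathcal VL\epsilon}$, as claimed. For Clifford looks, every state used in this proof is a stabilizer state. ∎

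### 2. Upper bound

Fix $\delta\in(1/(2\gamma),1/3)$, and let $\Theta_{jk}$ project onto the triples with $|x_j\oplus x_k|\le\delta n$. By Lemma 1 and Eq. (B3),
$$\pm E\preceq n^{1-2\gamma\delta+o(1)}I+R\,(\Theta_{12}+\Theta_{13}+\Theta_{23}).$$

Let $\Delta=|00\rangle\langle00|+|11\rangle\langle11|$. For $0<z<1$, on the copies $j,k$,
$$\Theta_{jk}\preceq z^{-\delta n}\big(zI+(1-z)\Delta\big)^{\otimes n}.$$
As in Ref. [8], a single-qubit Clifford twirl maps $\Delta$ to $(I+\mathrm{SWAP})/3\preceq\frac23I$. The twirl of $\Theta_{jk}$ thus has norm at most $[z^{-\delta}(2+z)/3]^n$. Because $\delta<1/3$, this is $e^{-\Omega(n)}$ for $z$ slightly below $1$.

Since $R=e^{o(n)}$ and $\delta$ can approach $1/3$, a uniform product Clifford $W$ satisfies
$$\big\|\mathbb E_W\,W^{\dagger\otimes3}EW^{\otimes3}\big\|\le n^{1-2\gamma/3+o(1)}.$$
The twirl of $K$ is supported on the symmetric subspace, where $\sum_\pi V_\pi=6I$. The Haar moment is $\sum_\pi V_\pi/[D(D+1)(D+2)]$. This proves the design statement in Section V.

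Finally, we use the matrix Hoeffding inequality [16]. For $L$ independent and identically distributed Hermitian matrices of dimension $D^3$ and norm at most $R$, the sample mean deviates from its expectation by at least $1/n$ in norm with probability at most $2D^3\exp[-L/(32n^2R^2)]$. For $L=\lceil n^4R^2\rceil=\exp(O(n/\ln n))$, this probability is below $1$ for large $n$.

Hence, for some list of $L$ looks, the average of $W^{\dagger\otimes3}KW^{\otimes3}$ is within $o(1)$ of $\sum_\pi V_\pi$ in operator norm. Evaluate it on $\rho\otimes\psi\otimes I/D$ and $\rho\otimes\psi\otimes\psi$, as in Eqs. (C1) and (C2). With $f=\operatorname{tr}(\rho\psi)$, the estimator $F_\psi-1$ has mean $f+o(1)$ and second moment $1+2f+o(1)\le3+o(1)$. ∎
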